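# Same-Neuron Memory and the Kernel Spectrum of Pre-activation ResNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed number of inputs, closing the dynamics of a random pre-activation ResNet on its empirical kernel $G$ affects only the finite-width corrections. We ask what happens when the number of inputs is proportional to the width. For Gaussian weights, equicorrelated Gaussian initial preactivations, a nonconstant Lipschitz activation and fixed residual time, we determine the limiting spectrum of $G$, with the number of blocks fixed or diverging at any rate. Its regularized log-determinant is the saddle value of an action built from the two-time memory of a single neuron. We also determine the spectrum under the $G$-only closure. Unless the activation is affine, the two limits differ, even in continuous depth. The closure always overestimates the log-determinant and every Rényi effective rank of order in $(0,2]$. Retaining Hermite modes gives decreasing upper bounds that converge to the true log-determinant. In the continuous-depth limit without biases, the ratio of the true to the $G$-only spectral variance tends, at large residual time, to $3/2$ for ReLU and to about $1.11$ for $\tanh$ with orthogonal inputs.

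## 1 Introduction

On a fixed set of $N$ inputs, the kernel of a suitably scaled random ResNet converges to a deterministic trajectory $K_0$ as the width $n$ and the depth grow [2]. Kawase and Ota [1] studied its finite-width corrections through a Markov description in the empirical kernel alone. Their simulations show that this $G$-only closure slightly mispredicts the covariance $V_4=n\,\mathrm{Cov}(G,G)$. They attribute the defect to information that each neuron carries across blocks, and they correct it for one input by a Hermite expansion. Related correlations between layers were found for a single ReLU input by Li, Nica and Roy [3].

A small error in each kernel entry need not be small for the whole matrix. For exchangeable inputs with $\mathbb E G_{12}=0$,

$$
\frac1N\mathbb E\operatorname{Tr}G^2=\mathbb E G_{11}^2+\frac{N-1}{n}\,V_{4;12,12}.
\tag{1.1}
$$

This suggests our question. *When $N$ is proportional to $n$, does same-neuron memory change the leading-order geometry of the representation, and if so, what law replaces the $G$-only one?*

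Kernel spectra in this regime are well understood for feedforward networks [4–8]. For centered activations and nearly orthogonal inputs, Fan and Wang [7] obtain the spectrum of each layer from that of the preceding layer by an affine map and a Marchenko–Pastur map. In the equivalent linear model, each nonlinearity contributes a gain and fresh noise [9, 10]. For ResNets, free probability has been applied to the Jacobian [11]. We know of no earlier limiting kernel spectrum for the nonlinear pre-activation block. In this architecture both the gain and the noise remain correlated across layers.

### 1.1 Setup and Notation

We use the model of [1]. For inputs $a=1,\dots,N$ and blocks $\ell=0,\dots,L-1$, the vectors $\phi^\ell(a)\in\mathbb R^n$ obey

$$
\phi^{\ell+1}(a)=\phi^\ell(a)+\varepsilon\bigl[W^\ell\sigma(\phi^\ell(a))+b^\ell\bigr],
\tag{1.2}
$$

with independent $W^\ell_{ij}\sim\mathcal N(0,C_W/n)$ and $b_i^\ell\sim\mathcal N(0,C_b)$. Let $\Phi^\ell$ be the $n\times N$ matrix with these columns, let $\phi_i^\ell$ be its rows, and put $G^\ell=(\Phi^\ell)^\top\Phi^\ell/n$. Three assumptions hold throughout.

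- **(A1)** The activation $\sigma$ is Lipschitz and nonconstant, $C_W>0$, and $C_b\ge0$.
- **(A2)** The rows $\phi_i^0$ are i.i.d. $\mathcal N(0,\,p_0I+r_0\mathbf 1\mathbf 1^\top)$, independent of the weights and biases, with $p_0>0$ and $r_0\ge0$. This is the form of initial kernel in the baseline simulations of [1].
- **(A3)** As $n\to\infty$, $N/n\to\gamma\in(0,\infty)$ and $T=\varepsilon^2L$ is fixed. Either $L$ is fixed, or $L\to\infty$ at an arbitrary rate.

Limiting objects in the case $L\to\infty$ are labelled $\varepsilon=0$. We write $\lfloor t\rfloor$ for the largest grid point $\ell\varepsilon^2\le t$, with $\lfloor t\rfloor=t$ when $\varepsilon=0$. A subscript $\ell$ denotes time $\ell\varepsilon^2$. Constants $c,C>0$ do not depend on $n$, $N$ or $\varepsilon$.

Let $Q(K)_{ab}=C_b+C_W\mathbb E_{z\sim\mathcal N(0,K)}[\sigma(z_a)\sigma(z_b)]$. The *$G$-only chain* replaces the exact conditional covariance of the increment by $Q(G^\ell)$:

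$$
\phi_i^{\ell+1}=\phi_i^\ell+\varepsilon\,Q(G^\ell)^{1/2}g_i^\ell,\qquad g_i^\ell\ \text{i.i.d. }\mathcal N(0,I_N).
\tag{1.3}
$$

Its kernel is Markov. To order $\varepsilon^2$, its drift and noise covariance are those of the collective SDE of [1].

Our observable is

$$
\widehat F_n(s)=\frac1n\log\det(I+sG^L),\qquad s>0.
\tag{1.4}
$$

Convergence of a spectrum means weak convergence in probability of the empirical eigenvalue distribution.

### 1.2 Summary of Main Results

Under (A1)–(A3), we prove the following.

- **Limiting spectrum.** The spectrum of $G^L$ converges, and $\lim\widehat F_n(s)$ is the saddle value of an explicit action that is nonlocal in depth (Theorem 2.1).
- **A closure error of fixed sign.** The $G$-only chain also has a limiting spectrum (Theorem 4.1). For non-affine $\sigma$, its log-determinant and its effective ranks of order in $(0,2]$ are strictly too large (Theorem 4.2 and Corollary 4.4).
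- **A monotone Hermite hierarchy.** Restoring the memory one Hermite degree at a time gives decreasing upper bounds on the log-determinant. They converge to the true value, and for non-affine $\sigma$ none is exact (Theorem 4.2).
- **Size of the error.** Both spectral variances are explicit. For $\varepsilon=0$ and $C_b=0$, we compute their limiting ratio as $T\to\infty$ for ReLU, and for $\tanh$ with $r_0=0$ (Proposition 5.1).

Section 2 defines the action. Section 3 derives the spectrum from a calculation with two inputs. Section 4 compares the closures, and Section 5 treats large depth. Sections 6 and 7 discuss the results and conclude. Appendix A contains the standard spectral facts and two approximation results.

## 2 The Two-Time Collective Action

### 2.1 Single-Neuron Background

The background kernel has the form $K_0(t)=p_tI+r_t\mathbf 1\mathbf 1^\top$. A typical neuron is therefore the sum of a part $m_t$ shared by all inputs and an input-specific part $x_t$. These are independent centered Gaussian processes with covariances $r_{t\wedge t'}$ and $p_{t\wedge t'}$. With

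$$
\bar\sigma_t(m)=\mathbb E\,\sigma(m+x_t),\qquad u_t=\sigma(m_t+x_t)-\bar\sigma_t(m_t),
$$

the background equation reads

$$
p_t=p_0+C_W\int_0^{\lfloor t\rfloor}\mathbb Eu_v^2\,dv,\qquad
r_t=r_0+\int_0^{\lfloor t\rfloor}\bigl[C_b+C_W\mathbb E\bar\sigma_v(m_v)^2\bigr]dv.
\tag{2.1}
$$

The map $Q$ has linear growth and is smooth at positive-definite arguments. Since $p_t\ge p_0$, the solution is unique and stays in a compact set, on which $\mathbb Eu_t^2\ge c$.

For $t,t'<T$, define the *gain*, the nonlinear remainder and the *memory kernel* by

$$
A_t=\bar\sigma_t'(m_t),\qquad z_t=u_t-A_tx_t,\qquad M(t,t')=\mathbb E[z_tz_{t'}\mid m].
\tag{2.2}
$$

The point $T$ represents the output, so there we set $u_T=x_T$, $A_T=1$ and $z_T=0$. Gaussian integration by parts gives $\mathbb E[z_tx_{t'}\mid m]=0$. Both $A$ and $M$ are bounded, because $\sigma$ is Lipschitz.

Let $h_k$ be the normalized Hermite polynomials. Put $c_k(t)=\mathbb E_Z[\sigma(m_t+\sqrt{p_t}Z)h_k(Z)]$ with $Z\sim\mathcal N(0,1)$. Mehler's formula gives

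$$
M(t,t')=\sum_{k\ge2}c_k(t)c_k(t')\,(p_t/p_{t'})^{k/2},\qquad t\le t'<T.
\tag{2.3}
$$

Each summand is a covariance kernel. Let $M_R$ be the sum over $2\le k\le R$, so that $M_1=0$.

### 2.2 Action and Spectral Law

All the theories we compare are described by a triple: a gain, a memory kernel, and a deterministic white-noise intensity $w\ge0$. Put

$$
\bar A_t=(\mathbb EA_t^2)^{1/2},\qquad \bar w_t=\mathbb EM(t,t),\qquad w_{R,t}=\mathbb E(M-M_R)(t,t).
$$

**Table 1.** Triples and their values.

| Theory | Triple | Value (2.6) |
|---|---|---|
| Network (1.2) | $(A,M,0)$ | $F(s)$ |
| Hermite closure of degree $R\ge1$ | $(A,M_R,w_R)$ | $F_R^{\mathrm H}(s)$ |
| $G$-only chain (1.3) | $(\bar A,0,\bar w)$ | $F_G(s)$ |

In statements about a general triple, $(A,M,w)$ denotes any row of this table.

Let $\tau=C_W\,dt+\delta_T$ on $[0,T]$. A *field* is a Borel function on $[0,T]$ that is bounded above and bounded below by a positive constant. When $\varepsilon>0$, it must also be constant on each interval $[\ell\varepsilon^2,(\ell+1)\varepsilon^2)$. For fields $\alpha,\beta$, define

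$$
\Gamma_\alpha(t,t')=A_tA_{t'}\Bigl(p_0+C_W\int_0^{\lfloor t\wedge t'\rfloor}\alpha_v\,dv\Bigr)+M(t,t'),
\tag{2.4}
$$

$$
\mathcal S[\alpha,\beta]=\mathbb E\log\det\bigl(I+\sqrt\beta\,\Gamma_\alpha\sqrt\beta\bigr)+\gamma\log(1+s\alpha_T)+\int(w-\alpha)\beta\,d\tau.
\tag{2.5}
$$

The expectation is over $m$, and the determinant is the Fredholm determinant on $L^2(\tau)$. For $\varepsilon>0$ it is an ordinary determinant of size $L+1$. We also use (2.4) for nonnegative $\alpha$, in particular for $\Gamma_0$ and $\Gamma_w$. The *value* of the triple is

$$
\sup_\theta\ \inf_{\alpha\beta=\theta}\ \mathcal S[\alpha,\beta],
\tag{2.6}
$$

where $\theta,\alpha,\beta$ range over fields.

**Theorem 2.1 (Spectrum of the network).** Under (A1)–(A3), the spectrum of $G^L$ for (1.2) converges to a deterministic law $\mu$. For every $s>0$, in probability,

$$
\lim_{n\to\infty}\widehat F_n(s)=\gamma\int\log(1+s\lambda)\,\mu(d\lambda)=F(s).
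\tag{2.7}
$$

This identity determines $\mu$.

The proof is given in Section 3.

### 2.3 Saddle Structure

Put $X=\Gamma_\alpha(I+\beta\Gamma_\alpha)^{-1}$, $Y=\beta-\beta X\beta$, and $B_t(v)=A_v\mathbf 1\{\lfloor v\rfloor>t\}$. Since $\Gamma_\alpha=\Gamma_0+C_W\int_0^T\alpha_t\,B_t\otimes B_t\,dt$, the first variation of $\mathcal S$ vanishes when

$$
\begin{aligned}
\alpha_t&=w_t+\mathbb EX(t,t)&&(t\le T),\\
\beta_t&=\mathbb E\langle B_t,YB_t\rangle_{L^2(\tau)}&&(t<T),\\
\beta_T&=\gamma s/(1+s\alpha_T).
\end{aligned}
\tag{2.8}
$$

Solutions exist for every triple, by Proposition 3.2 when $\varepsilon>0$ and by Proposition A.1 when $\varepsilon=0$.

**Proposition 2.2.** Every bounded nonnegative solution $(\alpha^*,\beta^*)$ of (2.8) satisfies $\alpha^*\le C$, $\beta^*\le Cs$, and $\alpha^*,\beta^*\ge c(s)>0$, uniformly over the triples. Moreover,

$$
\mathcal S[\alpha^*,\beta]\le\mathcal S[\alpha^*,\beta^*]\quad\text{for every field }\beta,
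\tag{2.9}
$$

$$
\mathcal S[\alpha^*,\beta^*]\le\mathcal S[\alpha,\beta]\quad\text{whenever }\alpha\beta=\alpha^*\beta^*.
\tag{2.10}
$$

Consequently, the value (2.6) equals $\mathcal S[\alpha^*,\beta^*]$.

*Proof.* We drop the stars while proving the bounds. Write $\Gamma_\alpha(t,t')=\langle e_t,e_{t'}\rangle$ in a Hilbert space. Then

$$
X(t,t')=\Bigl\langle e_t,\Bigl(I+\int\beta_v\,e_v\otimes e_v\,d\tau\Bigr)^{-1}e_{t'}\Bigr\rangle,\qquad
Y=\sqrt\beta\,(I+\sqrt\beta\,\Gamma_\alpha\sqrt\beta)^{-1}\sqrt\beta.
$$

With $k=\int\beta_t\Gamma_\alpha(t,t)\,d\tau$, it follows that

$$
\frac{\Gamma_\alpha(t,t)}{1+k}\le X(t,t)\le\Gamma_\alpha(t,t),\qquad \frac{\beta}{1+k}\preceq Y\preceq\beta.
$$

The upper bounds give $\alpha_t\le C+C\int_0^t\alpha$ and $\beta_t\le\gamma s+C\int_t^T\beta$. Gronwall's inequality yields $\alpha\le C$ and $\beta\le Cs$, hence $k\le Cs$. The lower bounds follow from $B_t(T)=1$ and

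$$
w_t+\mathbb E\Gamma_0(t,t)\ge(p_0/p_t)\,\mathbb Eu_t^2\ge c.
$$

If $U$ is a centered Gaussian process with covariance $\Gamma_\alpha$, then

$$
\log\det(I+\sqrt\beta\,\Gamma_\alpha\sqrt\beta)=-2\log\mathbb E_U\exp\Bigl(-\frac12\int\beta U^2d\tau\Bigr).
\tag{2.11}
$$

By Hölder's inequality this is concave in $\beta$. Stationarity now gives (2.9).

For (2.10), consider the curve $(\alpha,\beta)=(\alpha^*e^{yf},\beta^*e^{-yf})$ with $f$ bounded. The determinant has the Fredholm expansion

$$
\sum_{k\ge0}\frac1{k!}\int\det[\Gamma_\alpha(t_i,t_j)]_{i,j\le k}\prod_{i\le k}\beta_{t_i}\,\tau(dt_i).
\tag{2.12}
$$

The matrix in each integrand is a fixed positive-semidefinite matrix plus finitely many positive-semidefinite rank-one matrices. Their coefficients are integrals of $\alpha$ over intervals. By Cauchy–Binet, its determinant is a polynomial in these integrals with nonnegative coefficients.

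Sums, products and integrals of log-convex functions are log-convex, so (2.12) is log-convex in $y$. The terms $\log(1+s\alpha_T)$ and $\int w\beta\,d\tau$ are convex in $y$, and $\int\alpha\beta\,d\tau$ is constant. Thus $\mathcal S$ is convex along the curve and stationary at $y=0$. This proves (2.10).

Finally, choosing $\alpha=\alpha^*$ and using (2.9) bounds every inner infimum in (2.6) by $\mathcal S[\alpha^*,\beta^*]$. By (2.10), equality holds at $\theta=\alpha^*\beta^*$. ∎

## 3 From Two Inputs to the Full Spectrum

In Sections 3.1–3.3, $L$ is fixed and constants may depend on it.

### 3.1 Exact Linear Representation

Write $\phi^0(a)=m^0+x^0(a)$, with independent $m^0\sim\mathcal N(0,r_0I_n)$ and $x^0(a)\sim\mathcal N(0,p_0I_n)$. Define

$$
m^{\ell+1}=m^\ell+\varepsilon\bigl[W^\ell\bar\sigma_\ell(m^\ell)+b^\ell\bigr],\qquad x^\ell(a)=\phi^\ell(a)-m^\ell.
$$

Given the *environment* $(m^0,W,b)$, the trajectories of different inputs are i.i.d. We write $\mathbb E_x$ for this conditional expectation.

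Let $A^{(i)}$, $M^{(i)}$ and $\Gamma_\alpha^{(i)}$ be (2.2) and (2.4) evaluated on the path $(m_i^\ell)_\ell$. Set

$$
U^\ell=\sigma(m^\ell+x^\ell)-\bar\sigma_\ell(m^\ell)\quad(\ell<L),\qquad U^L=x^L,\qquad
\zeta_i^\ell=U_i^\ell-A_\ell^{(i)}(x_i^\ell-x_i^0).
$$

Bold symbols denote matrices of $n\times n$ blocks indexed by $0\le\ell,j\le L$:

$$
\mathbf W=\operatorname{diag}(\varepsilon W^0,\dots,\varepsilon W^{L-1},0),\quad
\mathbf B_{\ell j}=\mathbf 1_{j<\ell}\operatorname{diag}_i A^{(i)}_\ell,\quad
(\boldsymbol\Gamma_\alpha)_{\ell j}=\operatorname{diag}_i\Gamma^{(i)}_\alpha(\ell,j).
$$

Since $x^\ell-x^0=\sum_{j<\ell}\varepsilon W^jU^j$, we have the exact identity

$$
U=\mathbf R\zeta,\qquad \mathbf R=(I-\mathbf{BW})^{-1}.
\tag{3.1}
$$

The matrix $\mathbf{BW}$ is strictly block triangular, so $\|\mathbf R\|$ is bounded by a polynomial in $\|\mathbf W\|$.

### 3.2 The Two-Input Sigma-Kernel Covariance

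The source $\zeta$ depends on the weights. The next proposition shows that its second moment is nevertheless asymptotically diagonal in the neuron index.

**Proposition 3.1.** Suppose also that $\sigma\in C^2$ and $\sigma''$ is bounded. Then

$$
\frac1n\mathbb E\bigl\|\mathbb E_x[\zeta\zeta^\top]-\boldsymbol\Gamma_0\bigr\|_F^2\to0.
\tag{3.2}
$$

The empirical law of $(A^{(i)},M^{(i)})$ converges in probability to the law of $(A,M)$.

*Proof.* Take two inputs and put $\nu_\ell=n^{-1/2}\,\zeta^\ell(1)\cdot\zeta^\ell(2)$. By conditional independence, block $(\ell,j)$ contributes to (3.2) exactly

$$
\mathbb E[\nu_\ell\nu_j]-\frac2n\sum_i\mathbb E\bigl[\zeta_i^\ell\zeta_i^j\,\Gamma_0^{(i)}(\ell,j)\bigr]+\frac1n\sum_i\mathbb E\bigl[\Gamma_0^{(i)}(\ell,j)^2\bigr].
\tag{3.3}
$$

We evaluate these terms by coupling with independent neurons.

**Reference neurons.** Let $\xi_i^\ell=(m_i^\ell,x_i^\ell(1),x_i^\ell(2))$. As in the block law of [1], the increments are conditionally independent Gaussians. We may therefore realize them as

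$$
\xi_i^{\ell+1}=\xi_i^\ell+\varepsilon\Theta^\ell g_i^\ell,\qquad
\Theta^\ell=\Bigl[\operatorname{diag}(C_b,0,0)+\frac{C_W}n\sum_iv_i^\ell(v_i^\ell)^\top\Bigr]^{1/2}.
$$

Here $v_i^\ell=(\bar\sigma_\ell(m_i^\ell),U_i^\ell(1),U_i^\ell(2))$, and the $g_i^\ell$ are i.i.d. $\mathcal N(0,I_3)$.

Define $\bar\xi_i$ from the same initial values and innovations, with $\Theta^\ell$ replaced by

$$
\bar\Theta^\ell=\operatorname{diag}\bigl(C_b+C_W\mathbb E\bar\sigma_\ell(m_\ell)^2,\ C_W\mathbb Eu_\ell^2,\ C_W\mathbb Eu_\ell^2\bigr)^{1/2}.
$$

The $\bar\xi_i$ are i.i.d., each consisting of $m$ and two independent copies of $x$. Because $\mathbb E[u_\ell\mid m]=0$, the bracket defining $\Theta^\ell$ has mean $(\bar\Theta^\ell)^2$ on these reference neurons.

The last two diagonal entries of $\bar\Theta^\ell$ are positive. The first can vanish only if $C_b=r_\ell=\bar\sigma_\ell(0)=0$, since $\bar\sigma_\ell$ is continuous and not identically zero. In that case $m^\ell=0$ by induction, and the first row and column of $\Theta^\ell$ vanish too. In either case the square root satisfies

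$$
\|\Theta^\ell-\bar\Theta^\ell\|\le C\|(\Theta^\ell)^2-(\bar\Theta^\ell)^2\|.
$$

We claim that, in every $L^k$ with $k<\infty$,

$$
\Theta-\bar\Theta=O(n^{-1/2}),\qquad \frac1n\sum_if(\xi_i)-\mathbb Ef(\bar\xi_1)=O(n^{-1/2})
\tag{3.4}
$$

for every $C^1$ function $f$ of the path with polynomially bounded gradient. Indeed, $\xi_i^\ell-\bar\xi_i^\ell=\varepsilon\sum_{j<\ell}(\Theta^j-\bar\Theta^j)g_i^j$. The first estimate before layer $\ell$ implies the second through layer $\ell$, by the mean value theorem, Hölder's inequality and the moment bound for i.i.d. sums. The second then implies the first at layer $\ell$, which completes the induction.

This proves convergence of the empirical law. On a reference neuron, $\zeta^\ell=A_\ell x_0+z_\ell$ has conditional covariance $\Gamma_0$ given $m$. Hence the last two terms in (3.3) tend to $-2\mathbb E\Gamma_0(\ell,j)^2$ and $\mathbb E\Gamma_0(\ell,j)^2$.

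**Cancellation of the linear response.** Write $\nu_\ell=n^{-1/2}\sum_if_\ell(\Theta;\xi_i^0,g_i)$, where $f_\ell=\zeta^\ell(1)\zeta^\ell(2)$. We claim that $\mathbb E\nabla_\Theta f_\ell=0$ at $\bar\Theta$.

For $\ell=0$ and $\ell=L$ there is no dependence on $\Theta$. Otherwise each derivative is a sum of terms $\varepsilon g\,\partial\zeta^\ell(1)\,\zeta^\ell(2)$ and their mirror images. Here $g$ is one scalar innovation, and $\partial\zeta^\ell$ is one of

$$
\sigma'(m_\ell+x_\ell)-A_\ell,\qquad
\sigma'(m_\ell+x_\ell)-A_\ell-\bar\sigma_\ell''(m_\ell)(x_\ell-x_0).
$$

Condition on $m$ and its innovations. Both expressions are then centered, as is $\zeta^\ell$, and the two inputs are independent. The innovation $g$ belongs to at most one input. Averaging over the other input gives zero, which proves the claim.

Let $\bar\nu_\ell$ be $\nu_\ell$ evaluated at $\bar\Theta$. Taylor's formula and (3.4) give

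$$
\nu_\ell-\bar\nu_\ell=(\Theta-\bar\Theta)\cdot n^{-1/2}\sum_i\nabla_\Theta f_\ell(\bar\Theta;\xi_i^0,g_i)+O_{L^2}(n^{-1/2}).
$$

The summands are centered and i.i.d., so Hölder's inequality makes the whole expression $O_{L^2}(n^{-1/2})$. The summands of $\bar\nu_\ell$ are also centered and i.i.d., which gives

$$
\mathbb E[\bar\nu_\ell\bar\nu_j]=\mathbb E\Gamma_0(\ell,j)^2.
$$

Thus (3.3) tends to zero. ∎

### 3.3 Spectrum of the Linear Network

We now compute the spectrum associated with (3.1), using linearization and Gaussian integration by parts as in [13]. The Marchenko–Pastur map $\mathrm{MP}_\gamma$ is recalled in (A.2).

**Proposition 3.2.** Fix a triple $(A,M,w)$ with $\varepsilon>0$. Give the neurons deterministic, uniformly bounded coefficients $(A^{(i)},M^{(i)})$, with $M^{(i)}\succeq0$, whose empirical law converges to the law of $(A,M)$. Put $\mathbf C=\mathbf R\boldsymbol\Gamma_w\mathbf R^\top$.

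Then the spectrum of $\mathbf C_{LL}$ converges to a compactly supported law $\varrho$. For every $s>0$, (2.8) has a solution, and the value (2.6) equals $\gamma\int\log(1+s\lambda)\,d\,\mathrm{MP}_\gamma(\varrho)$.

*Proof.* Let $\mathbf P$ project onto layer $L$. For $y\ge0$, let $\mathbf H$ equal $y(I+y\mathbf C_{LL})^{-1}$ on that layer and zero elsewhere. Direct multiplication gives

$$
\mathcal G:=\begin{pmatrix}y\mathbf P&(I-\mathbf{BW})^\top\\ I-\mathbf{BW}&-\boldsymbol\Gamma_w\end{pmatrix}^{-1}
=\begin{pmatrix}\mathbf X&\mathbf Z\\ \mathbf Z^\top&-\mathbf Y\end{pmatrix},
$$

where $\mathbf X=\mathbf C-\mathbf{CHC}$, $\mathbf Y=\mathbf R^\top\mathbf{HR}$ and $\mathbf Z=(I-\mathbf{CH})\mathbf R$. All moments of $\|\mathcal G\|$ are therefore bounded, locally uniformly in $y$. Define the nonnegative numbers

$$
\alpha_\ell=w_\ell+\frac1n\mathbb E\operatorname{Tr}\mathbf X_{\ell\ell},\qquad
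\beta_\ell=\frac1n\mathbb E\operatorname{Tr}(\mathbf B^\top\mathbf{YB})_{\ell\ell}\quad(\ell<L),\qquad \beta_L=y.
$$

By the Gaussian Poincaré inequality, these normalized traces have variance $O(n^{-2})$.

Write $\mathcal G^{-1}=\mathcal L_0-\mathcal W$, where $\mathcal W$ has off-diagonal blocks $(\mathbf{BW})^\top$ and $\mathbf{BW}$. Integration by parts gives $\mathbb E[\mathcal W\mathcal G]=\mathbb E[\mathcal W'\mathcal G\mathcal W'\mathcal G]$, with $\mathcal W'$ an independent copy. For one weight matrix and deterministic $J$,

$$
\mathbb E[WJW^\top]=\mathbb E[W^\top JW]=\frac{C_W}{n}(\operatorname{Tr}J)\,I,\qquad \mathbb E[WJW]=\frac{C_W}nJ^\top.
$$

Insert these into $I=\mathcal L_0\mathbb E\mathcal G-\mathbb E[\mathcal W\mathcal G]$ and replace the traces by their means. In operator norm,

$$
\begin{pmatrix}D&I\\ I&-\boldsymbol\Gamma_\alpha\end{pmatrix}\mathbb E\mathcal G=I+O(n^{-1}),\qquad
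D=\operatorname{diag}(\varepsilon^2C_W\beta_0,\dots,\varepsilon^2C_W\beta_{L-1},y).
$$

The matrix on the left acts separately on each neuron. Its inverse is bounded because $\det(I+D\Gamma_\alpha^{(i)})\ge1$. The diagonal blocks of that inverse are

$$
X^{(i)}=\Gamma_\alpha^{(i)}(I+D\Gamma_\alpha^{(i)})^{-1}\qquad\text{and}\qquad -(D-DX^{(i)}D).
$$

Taking traces shows that the first two equations in (2.8) hold up to $o(1)$.

Since $\partial_y\mathcal G=-\mathcal G(\mathbf P\oplus0)\mathcal G$, the functions $\alpha(y),\beta(y)$ are locally Lipschitz uniformly in $n$. Along a subsequence they converge to locally Lipschitz solutions of those two equations. Moreover, $\mathbf X_{LL}=\mathbf C_{LL}(I+y\mathbf C_{LL})^{-1}$, and $\|\mathbf C_{LL}\|\le C$ with probability tending to one. Along this subsequence, the spectrum of $\mathbf C_{LL}$ thus converges to a compactly supported $\varrho$ with

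$$
\alpha_L(y)=\int\frac{\lambda}{1+y\lambda}\,\varrho(d\lambda).
$$

Let $\mu'=\mathrm{MP}_\gamma(\varrho)$ and choose $y=y(s)$ as in (A.2). This supplies the third equation in (2.8). At the resulting solution, $\mathcal S$ is locally Lipschitz in $s$ and vanishes at $s=0$. By stationarity, its derivative is almost everywhere

$$
\frac{\gamma\alpha_L}{1+s\alpha_L}=\gamma\int\frac{\lambda}{1+s\lambda}\,\mu'(d\lambda).
$$

Integration and Proposition 2.2 give the stated formula. That formula determines $\mu'$, and hence $\varrho$, independently of the subsequence. ∎

### 3.4 Proof of Theorem 2.1

First let $L$ be fixed and let $\sigma$ be as in Proposition 3.1. By (3.1) and (3.2), $\mathbb E_x[x^L(x^L)^\top]$ differs from $(\mathbf R\boldsymbol\Gamma_0\mathbf R^\top)_{LL}$ by $o_p(\sqrt n)$ in Frobenius norm.

The coefficients $A^{(i)},M^{(i)}$ still depend on the weights through $m$. To remove this dependence, let $\Pi_\ell$ project onto the span of $\bar\sigma_\ell(m^\ell)$. With independent copies $\widehat W^\ell$ of the weights, put

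$$
\widetilde W^\ell=W^\ell(I-\Pi_\ell)+\widehat W^\ell\Pi_\ell.
$$

Given the past, $\widetilde W^\ell$ has the law of $W^\ell$ and is independent of $m^{\ell+1}$. The conditional law of $m^{\ell+1}$ depends only on $m^\ell$. Hence the $\widetilde W^\ell$ are i.i.d. and independent of the whole path $m$. Substituting them changes $\mathbf R$ by rank at most $L$. Proposition 3.2, applied conditionally on $m$, now shows that the spectrum of the conditional covariance of $\phi^L(a)$ converges to $\varrho$.

Given the environment, the vectors $v_a=\phi^L(a)-\mathbb E_x\phi^L(a)$ are i.i.d. Each is a Lipschitz function of $x^0(a)$, with constant at most $\prod_\ell(1+\varepsilon\operatorname{Lip}(\sigma)\|W^\ell\|)$. This is at most $C$ with probability tending to one. On that event, the Poincaré inequality bounds the covariance norm and gives $\operatorname{Var}_x(v_a^\top Jv_a)\le Cn\|J\|^2$.

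The Bai–Zhou theorem (Appendix A.1) therefore applies, conditionally along subsequences on which the preceding limits hold almost surely. Centering changes $\Phi^L$ by rank at most one. This proves (2.7) for fixed $L$ and smooth $\sigma$.

In general, take Gaussian mollifications $\sigma_j\to\sigma$ uniformly. Take $L_j=L$ if $L$ is fixed, and $L_j=j$ otherwise. For each $j$ we have proved $\widehat F_n^{(j)}\to F^{(j)}$. Proposition A.1 gives $F^{(j)}\to F$. Proposition A.2 and (A.1) give

$$
\lim_j\limsup_n\mathbb E\bigl|\widehat F_n-\widehat F_n^{(j)}\bigr|=0.
$$

Thus $\widehat F_n\to F$, and convergence of the spectrum follows from Appendix A.1. ∎

## 4 The $G$-only Closure and the Hermite Hierarchy

### 4.1 Spectrum of the $G$-only Chain

Put $\chi_t=C_W\mathbb EA_t^2$ for $t<T$.

**Theorem 4.1.** Under (A1)–(A3), the spectrum of $G^L$ for the chain (1.3) converges to a deterministic law $\mu_G$. Equation (2.7) holds with $\mu_G$ and $F_G$ in place of $\mu$ and $F$.

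*Proof.* Every $2\times2$ principal block of the chain evolves autonomously. Its deviation $\delta^\ell=G^\ell-K_0^\ell$ satisfies

$$
\delta^{\ell+1}=\delta^\ell+\varepsilon^2[Q(G^\ell)-Q(K_0^\ell)]+\mathcal M^\ell.
$$

Here $\mathcal M^\ell$ is a conditionally centered average of linear and quadratic forms in the innovations. Its conditional fourth moment is at most $C\varepsilon^4n^{-2}(1+|\delta^\ell|^4)$. Smoothness near $K_0^\ell$ and linear growth give $|Q(G^\ell)-Q(K_0^\ell)|\le C|\delta^\ell|$. The Burkholder and Gronwall inequalities then yield

$$
\sup_{\ell\le L}\mathbb E|\delta^\ell|^4\le Cn^{-2}.
\tag{4.1}
$$

For $a\ne b$, Gaussian covariance differentiation shows that the derivative of $Q_{ab}$ in the off-diagonal entry is $C_W\mathbb E[\sigma'(z_a)\sigma'(z_b)]=\chi_\ell$. On the background, $Q_{aa}-Q_{ab}=\chi_\ell p_\ell+C_W\bar w_\ell$. Taylor expansion therefore gives, with scalars $k_\ell,k_\ell'$,

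$$
Q(G^\ell)_{ab}=k_\ell+k_\ell'(G_{aa}^\ell+G_{bb}^\ell)+\chi_\ell G^\ell_{ab}+C_W\bar w_\ell\mathbf 1_{a=b}+e_{ab}.
$$

The remainder is at most $C|\delta^\ell|^2$ off the diagonal and $C|\delta^\ell|$ on it, where $\delta^\ell$ refers to a block containing $a$ and $b$. By linear growth these bounds hold globally. Hence (4.1) gives $\mathbb E\|e\|_F^2\le C$.

Let $\Pi=I-\mathbf 1\mathbf 1^\top/N$. Conjugation by $\Pi$ removes the first two terms of the expansion. Thus

$$
\Sigma_1=\Pi Q(G^\ell)\Pi,\qquad \Sigma_2=\Pi(\chi_\ell G^\ell+C_W\bar w_\ell I)\Pi
$$

satisfy $\mathbb E\|\Sigma_1-\Sigma_2\|_1\le C\sqrt N$ in trace norm.

The rows of $\varepsilon^{-1}(\Phi^{\ell+1}-\Phi^\ell)\Pi$ are conditionally i.i.d. $\mathcal N(0,\Sigma_1)$. For fresh weights $W^\ell$ and a standard Gaussian $n\times N$ matrix $\Xi^\ell$, the rows of $(\bar A_\ell W^\ell\Phi^\ell+\sqrt{C_W\bar w_\ell}\,\Xi^\ell)\Pi$ are conditionally i.i.d. $\mathcal N(0,\Sigma_2)$. The Powers–Størmer inequality [18] states that $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|_F^2\le\|\Sigma_1-\Sigma_2\|_1$. We can therefore couple the two matrices, step by step, with mean squared Frobenius distance at most $Cn^{3/2}$.

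Using these weights and noises, define

$$
\Psi^{\ell+1}=\Psi^\ell+\varepsilon\bigl(\bar A_\ell W^\ell\Psi^\ell+\sqrt{C_W\bar w_\ell}\,\Xi^\ell\bigr),\qquad \Psi^0=(x^0(a))_{a\le N}.
\tag{4.2}
$$

All increments are conditionally centered. Hence $d_\ell=\mathbb E\|(\Phi^\ell-\Psi^\ell)\Pi\|_F^2$ obeys

$$
d_0=0,\qquad d_{\ell+1}\le(1+C\varepsilon^2)d_\ell+C\varepsilon^2n^{3/2}.
$$

Thus $d_L=o(n^2)$ uniformly in $L$. By Appendix A.1, it suffices to study $\Psi^L$.

For a column $\psi^\ell$ of (4.2), the vector $(\bar A_\ell\psi^\ell)_\ell$ satisfies (3.1) with gain $\bar A$ and a source $\zeta\sim\mathcal N(0,\boldsymbol\Gamma_{\bar w})$ independent of the weights. For fixed $L$, Proposition 3.2 and the Bai–Zhou theorem give the result. For $L\to\infty$, apply Propositions A.1 and A.2 as in Section 3.4. ∎

### 4.2 Ordering of the Closures

**Theorem 4.2.** Under (A1)–(A3), for every $s>0$,

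$$
F_G(s)\ge F_1^{\mathrm H}(s)\ge F_2^{\mathrm H}(s)\ge\cdots,\qquad \lim_{R\to\infty}F_R^{\mathrm H}(s)=F(s).
\tag{4.3}
$$

With $c(s)>0$ independent of $R$ and $\varepsilon$,

$$
F_R^{\mathrm H}(s)-F(s)\ge c(s)\,\mathbb E\int_0^T\!\!\int_0^T(M-M_R)(t,t')^2\,dt\,dt'.
\tag{4.4}
$$

If $\sigma$ is not affine, the right-hand side is positive for every $R$, including when $\varepsilon=0$. Moreover, $\mu=\mu_G$ if and only if $\sigma$ is affine.

*Proof.* Suppose that two of the actions satisfy $\mathcal S'\le\mathcal S-\Delta$, where $\Delta[\beta]\ge0$. Let $(\alpha',\beta')$ and $(\alpha,\beta)$ solve their saddle equations, and put $\tilde\beta=\alpha'\beta'/\alpha$. By (2.10) and (2.9),

$$
\mathcal S'[\alpha',\beta']\le\mathcal S'[\alpha,\tilde\beta]\le\mathcal S[\alpha,\tilde\beta]-\Delta[\tilde\beta]\le\mathcal S[\alpha,\beta]-\Delta[\tilde\beta].
\tag{4.5}
$$

It is therefore enough to compare the actions at the same fields.

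When the memory kernel is zero, (2.11) expresses the log-determinant as a concave function of $\beta A^2$. By Jensen's inequality, replacing $A^2$ by $\bar A^2$ cannot decrease its mean. Since $w_1=\bar w$, this gives $F_1^{\mathrm H}\le F_G$.

For positive trace-class operators $J$ and $K$,

$$
\log\det(I+J+K)-\log\det(I+J)\le\log\det(I+K)\le\operatorname{Tr}K-\frac{\operatorname{Tr}K^2}{2(1+\operatorname{Tr}K)}.
$$

The first inequality uses $K^{1/2}(I+J)^{-1}K^{1/2}\preceq K$. The second uses $x-\log(1+x)\ge x^2/[2(1+x)]$ for $x\ge0$.

Take $K=\sqrt\beta\,(M_{R'}-M_R)\sqrt\beta$, where $R<R'\le\infty$, $M_\infty=M$ and $w_\infty=0$. Then $\mathbb E\operatorname{Tr}K=\int(w_R-w_{R'})\beta\,d\tau$, which is exactly the difference of the white-noise terms. So (4.5) applies with

$$
\Delta[\beta]=\mathbb E\,\frac{\operatorname{Tr}K^2}{2(1+\operatorname{Tr}K)}.
$$

This proves monotonicity. Taking $R'=\infty$ and bounding $\tilde\beta$ on both sides by Proposition 2.2 gives (4.4). Since $M_R\to M$ and $w_R\to0$ pointwise, Proposition A.1 gives the limit in (4.3).

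A non-affine Lipschitz function is not a polynomial. For such $\sigma$,

$$
(M-M_R)(t,t)=\sum_{k>R}c_k(t)^2>0\qquad(t<T).
$$

On $[0,T)^2$, this kernel is continuous if $\varepsilon=0$ and constant on grid cells otherwise. Its squared integral is therefore positive. For affine $\sigma$, $M=0$ and $A^2$ is deterministic, so all the actions coincide. ∎

### 4.3 Spectral Variance and Effective Rank

Define the response $\rho$ by $\rho_t=1+\int_0^T\mathbf 1\{\lfloor v\rfloor>t\}\chi_v\rho_v\,dv$. For $\varepsilon=0$, this is $\rho_t=\exp\int_t^T\chi_v\,dv$.

**Proposition 4.3.** Both $\mu$ and $\mu_G$ have mean $p_T$. Their variances are $\gamma V$ and $\gamma V_G$, where

$$
\begin{aligned}
V&=\mathbb E\iint\rho_t\rho_{t'}\bigl[A_tA_{t'}p_{t\wedge t'}+M(t,t')\bigr]^2\,\tau(dt)\,\tau(dt'),\\
V_G&=\iint\rho_t\rho_{t'}\,\bar A_t^2\bar A_{t'}^2\,p_{t\wedge t'}^2\,\tau(dt)\,\tau(dt').
\end{aligned}
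\tag{4.6}
$$

If $\sigma$ is not affine, then $V>V_G$.

*Proof.* Let $s\downarrow0$ for either triple. Proposition 2.2 gives $X=\Gamma_\alpha+O(s)$ and $Y=\beta+O(s^2)$. Gronwall's inequality in (2.8) then yields

$$
\alpha=\alpha^0+O(s),\qquad \beta=\gamma s\rho+O(s^2),\qquad \alpha_t^0=\mathbb Eu_t^2.
$$

Expanding the logarithms in (2.5),

$$
\begin{aligned}
\mathcal S={}&\Bigl\{\int\beta_t\bigl[w_t+\mathbb E\Gamma_\alpha(t,t)-\alpha_t\bigr]d\tau+\gamma s\alpha_T\Bigr\}\\
&-\frac12\mathbb E\iint\beta_t\beta_{t'}\Gamma_\alpha(t,t')^2\,d\tau\,d\tau-\frac12\gamma s^2\alpha_T^2+O(s^3).
\end{aligned}
$$

The expression in braces is affine in each field and stationary at $(\alpha^0,\gamma s\rho)$. It therefore equals $\gamma sp_T+O(s\cdot s^2)$. Thus

$$
F(s)=\gamma sp_T-\tfrac12\gamma s^2(p_T^2+\gamma V)+O(s^3),
$$

and likewise for $F_G$. The moments follow by monotone convergence applied to $\log(1+s\lambda)/s$ and $[s\lambda-\log(1+s\lambda)]/s^2$.

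Subtracting the two formulas in (4.6) gives

$$
V-V_G=C_W^2\int_0^T\!\!\int_0^T\rho_t\rho_{t'}\Bigl\{\operatorname{Cov}(A_t^2,A_{t'}^2)\,p_{t\wedge t'}^2+2p_{t\wedge t'}\mathbb E[A_tA_{t'}M]+\mathbb EM^2\Bigr\}dt\,dt',
\tag{4.7}
$$

where $M=M(t,t')$. Each of the three kernels is positive semidefinite by the Schur product theorem. For non-affine $\sigma$, the last has a positive integral. ∎

For a law with mean $p_T$, define the Rényi effective-rank fraction

$$
\mathfrak r_q(\mu)=\Bigl[\int(\lambda/p_T)^q\,\mu(d\lambda)\Bigr]^{1/(1-q)},
$$

with $q=1$ defined by continuity. Order $1$ corresponds to the entropy effective rank [19], and order $2$ to the participation ratio.

**Corollary 4.4.** Under (A1)–(A3), if $\sigma$ is not affine, then $\mathfrak r_q(\mu)<\mathfrak r_q(\mu_G)$ for every $0<q\le2$.

*Proof.* The case $q=2$ is Proposition 4.3. For the other cases, with constants $C_q>0$,

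$$
\lambda^q=C_q\int_0^\infty\frac{\log(1+s\lambda)}{s^{1+q}}\,ds\quad(0<q<1),\qquad
\lambda^q=C_q\int_0^\infty\frac{s\lambda-\log(1+s\lambda)}{s^{1+q}}\,ds\quad(1<q<2),
$$

$$
\lambda\log\lambda=\int_0^\infty\frac{\lambda\log(1+s)-\log(1+s\lambda)}{s^2}\,ds.
$$

For fixed $\lambda$ each integrand has one sign, and both laws have finite second moments. Fubini's theorem therefore applies. The means agree and $F(s)<F_G(s)$ for all $s>0$, which gives the claim. ∎

**Remark 4.5.** At $\varepsilon=0$, differentiating (4.6) gives $\partial_TV_G=2\chi_TV_G+2p_T\,\partial_Tp_T$, with $\chi_T$ understood by continuity. For odd $\sigma$ and $r_0=C_b=0$, this is the $(12,12)$ component of the $V_4$ equation of [1], as (1.1) suggests.

## 5 Large-Depth Size of the Closure Error

We now let $T\to\infty$ after the limit (A3).

**Proposition 5.1.** Let $\varepsilon=0$ and $C_b=0$.

(a) For ReLU and any $r_0\ge0$, $V/V_G\to3/2$.

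(b) For $\tanh$ and $r_0=0$, with $\kappa=2/\pi$,

$$
\frac{V_G}{p_T^2}\to\frac1{1-\kappa}\approx2.75,\qquad
\frac V{p_T^2}\to1+\frac{2\kappa}{2-\kappa}+\frac{\kappa^2}{1-\kappa}\int_0^1v^{-\kappa}\arcsin^2\!\sqrt v\,dv\approx3.06.
$$

*Proof.* Put $\Gamma(t,t')=\mathbb E[u_tu_{t'}\mid m]$, which is the bracket in (4.6). Separating the atom of $\tau$ gives

$$
V=p_T^2+2\int_0^T\rho_t\chi_tp_t^2\,dt+2C_W^2\iint_{t<t'<T}\rho_t\rho_{t'}\,\mathbb E\Gamma(t,t')^2\,dt\,dt'.
\tag{5.1}
$$

The same formula gives $V_G$ when $\Gamma(t,t')$ is replaced by $\bar A_t\bar A_{t'}p_t$.

(a) Rescale time so that $C_W=2$, and write $r/(p+r)=\cos\vartheta$ with $0<\vartheta\le\pi/2$. The arc-cosine formulas [20] give

$$
\partial_t(p+r)=p+r,\qquad \dot\vartheta=-\frac{1-\vartheta\cot\vartheta}{\pi},\qquad \chi=1-\frac\vartheta\pi.
$$

Hence $\vartheta\to0$ and $\dot\vartheta/\vartheta\to0$. It follows that $p/r\to0$, while $\chi$, $\dot p/p$ and $\dot r/r$ tend to one.

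Given $m$, both $u_t$ and $\mathbb E[u_{t+v}\mid x_t,m]$ are $1$-Lipschitz in $x_t$. Therefore $|\Gamma(t,t+v)|\le p_t$. Also $|m_t|/\sqrt{p_t}\to\infty$ in probability. For fixed $v$, this implies

$$
\Gamma(t,t+v)/p_t-\mathbf 1\{m_t>0,\ m_{t+v}>0\}\to0
$$

in probability. The Gaussian orthant formula now gives

$$
\frac{\mathbb E\Gamma(t,t+v)^2}{p_t^2}\to\frac14+\frac1{2\pi}\arcsin e^{-v/2}.
$$

Put $\omega_t=\rho_tp_t$. The last term of (5.1) is

$$
8\int_0^T\omega_t^2\int_0^{T-t}\frac{\rho_{t+v}}{\rho_t}\,\frac{\mathbb E\Gamma(t,t+v)^2}{p_t^2}\,dv\,dt.
$$

The inner integrand is at most $e^{-v/2}$. As $t$ and $T-t$ tend to infinity, the inner integral tends to

$$
\int_0^\infty e^{-v}\Bigl(\frac14+\frac1{2\pi}\arcsin e^{-v/2}\Bigr)dv=\frac38.
$$

The corresponding $G$-only limit is $1/4$.

Finally, $\dot\omega/\omega=\dot p/p-\chi=C_W\bar w/p$ is nonnegative, does not depend on $T$, and tends to zero. Hence $\omega_t\le\omega_T$ and $\omega_T^{-2}\int_0^T\omega_t^2\,dt\to\infty$. The first two terms of (5.1), and any interval of $t$ of bounded length, contribute only $O(\omega_T^2)$. The ratio therefore tends to $(3/8)/(1/4)$.

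(b) Here $m=0$, $p_t\sim C_Wt$, and $\sqrt{p_t}A_t=\mathbb E[Z\tanh(\sqrt{p_t}Z)]\to\sqrt\kappa$. Thus $t\chi_t\to\kappa$. For $0<v<v'<1$,

$$
\rho_{vT}\to v^{-\kappa},\qquad
\Gamma(vT,v'T)\to\kappa\arcsin\sqrt{v/v'},\qquad
\bar A_{vT}\bar A_{v'T}\,p_{vT}\to\kappa\sqrt{v/v'}.
$$

The last two quantities and $\chi_tp_t$ are bounded. For any $\kappa'\in(\kappa,1)$, we also have $\rho_{vT}\le Cv^{-\kappa'}$ uniformly in $T$. Dominated convergence in (5.1) gives both limits. ∎

## 6 Discussion

**Memory interpretation.** At finite step size, part of (4.7) comes from equal-time fluctuations, which a feedforward layer also has. The diagonal grid cells have total area $T\varepsilon^2$, so this part disappears in continuous depth. What survives is correlation between different depths of the same neuron. In the $\tanh$ example it is carried by $M$. In the ReLU example it is carried by the gain, because a neuron stays active or inactive for most inputs over many blocks.

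**Machine-learning significance.** For a Gaussian linear readout with signal-to-noise ratio $s$, the mutual information between the readout weights and the $N$ observations is $\frac n2\widehat F_n(s)$. For non-affine activations, the $G$-only theory overstates this information by an amount proportional to the number of inputs. In the ReLU limit of Proposition 5.1, it overstates the participation ratio of the limiting spectrum by one half.

**Scope and relation to prior work.** The model, the closure, the memory interpretation and the use of Hermite modes come from [1]. Our hierarchy replaces the discarded modes by white noise of equal variance, which produces one-sided bounds.

Splitting a nonlinearity into a gain and a noise is the Gaussian-equivalence idea of [4–10]. Neuron-dependent gains arise there from random biases [8], and linearized population covariances are studied in [9, 10]. Expressing a log-determinant through a deterministic equivalent follows [14]. The form (2.6) resembles capacity formulas for stable polynomials [15]. Variational formulas for other block ensembles appear in [16, 17].

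The contributions here are the equivalence with two-time memory, the resulting spectral law for any growth of $L$ at fixed $T$, and the ordering of the closures. The activations may be nonsmooth and noncentered. On the other hand, [7] allows a general input spectrum, whereas we require (A2). Our results concern the bulk spectrum at initialization and do not describe outliers.

**Future work.** General input kernels and residual times growing with $n$ remain open. It would also be interesting to know whether Theorem 4.2 extends to a convex ordering of $\mu$ and $\mu_G$.

## 7 Conclusion

With proportionally many equicorrelated inputs, same-neuron memory enters the kernel spectrum at leading order. A covariance calculation with two inputs identifies an equivalent linear network, and the action (2.5) gives its spectrum. Removing the memory increases this action. For every non-affine Lipschitz activation, the $G$-only closure therefore assigns the representation too large a log-determinant and too large an effective rank.

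## Appendix A Technical Results

### A.1 Standard spectral facts

Suppose that $N^{-1}\mathbb E\operatorname{Tr}G$ is bounded, as it is for all kernels above. Then the spectrum of $G$ has a deterministic limit $\mu$ if and only if $\widehat F_n(s)$ has a deterministic limit in probability for every $s>0$. That limit is $\gamma\int\log(1+s\lambda)\,d\mu$. Indeed, the trace bound gives tightness and uniform integrability of the logarithm, and differentiation in $s$ recovers the Stieltjes transform.

By interlacing, perturbations of bounded rank do not affect a limiting spectrum. By the Hoffman–Wielandt inequality, neither do symmetric perturbations of Frobenius norm $o(\sqrt n)$. Since $x\mapsto\log(1+sx^2)$ is $\sqrt s$-Lipschitz, the same inequality for singular values gives

$$
|\widehat F_n(s;\Phi)-\widehat F_n(s;\Phi')|\le\frac{\sqrt s}{n}\|\Phi-\Phi'\|_F.
\tag{A.1}
$$

We use the theorem of Bai and Zhou [12, Theorem 1.1] in the following form. Let $v_1,\dots,v_N\in\mathbb R^n$ be i.i.d. and centered, with $N/n\to\gamma$. Suppose that their covariance has bounded norm and limiting spectrum $\varrho$. Suppose also that $\operatorname{Var}(v_1^\top Jv_1)=o(n^2)$ for deterministic matrices $J$ of bounded norm. Then the spectrum of $(v_a\cdot v_b/n)_{a,b}$ converges to a law $\mathrm{MP}_\gamma(\varrho)$. On the negative real axis, the Marchenko–Pastur equation for this law reads

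$$
y(s):=\gamma s\int\frac{d\,\mathrm{MP}_\gamma(\varrho)(\lambda)}{1+s\lambda}
=\gamma s\Bigl[1+s\int\frac{\lambda\,\varrho(d\lambda)}{1+y(s)\lambda}\Bigr]^{-1}.
\tag{A.2}
$$

Since $y(s)$ covers an interval, $\mathrm{MP}_\gamma(\varrho)$ determines $\varrho$.

### A.2 Continuity of the saddle value

**Proposition A.1.** Consider triples with steps $\varepsilon_j$, where either $\varepsilon_j=\varepsilon$ for all $j$ or $\varepsilon_j\to\varepsilon=0$. Suppose that:

- they are uniformly bounded, and $w_t+\mathbb E\Gamma_0(t,t)$ is uniformly bounded away from zero;
- almost surely, they converge pointwise to a triple with step $\varepsilon$;
- each has a bounded nonnegative solution of (2.8).

Then the limiting triple has such a solution, and the values converge.

*Proof.* The proof of Proposition 2.2 bounds the solutions $(\alpha^j,\beta^j)$ uniformly on both sides. Take a subsequence converging weak-$*$ in $L^\infty(\tau)$. The kernels (2.4) then converge pointwise and boundedly, and each tensor power of $\beta^j$ converges weak-$*$. Hence every term of (2.12) converges. Hadamard's inequality bounds the $k$th term by $C^kk^{k/2}/k!$, so the determinants converge.

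By Fredholm's formula, $X(t,t')$ is a second series divided by the determinant, which is at least one. That series is (2.12) with each matrix bordered by row $t$ and column $t'$. The same argument shows that $X^j(t,t')$ converges pointwise and boundedly.

The right-hand sides of (2.8) therefore converge for every $t$. Thus $\alpha^j$ and $\beta^j$ converge pointwise, their limits solve (2.8), and the actions converge. By Proposition 2.2, the limiting value does not depend on the subsequence. ∎

The first two hypotheses hold for every row of Table 1 when $\varepsilon_j\to0$, and also when $\sigma_j\to\sigma$ uniformly with a common Lipschitz constant. Indeed, convergence of the Euler scheme for (2.1) gives $(p^j,r^j)\to(p,r)$. Realize all the $m_t^j$ by evaluating one Brownian motion at $r_t^j$. The entries of the triples then converge by dominated convergence in their Gaussian integrals, using $A_t=c_1(t)/\sqrt{p_t}$ for $t<T$.

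### A.3 Approximation uniform in the width

**Proposition A.2.** Consider two networks (1.2) with the same $T$, steps $\varepsilon,\varepsilon'$, and Lipschitz activations $\sigma,\tilde\sigma$. Their outputs can be coupled so that

$$
\frac1{nN}\mathbb E\|\Phi_T-\widetilde\Phi_T\|_F^2\le C\bigl(\varepsilon^2+\varepsilon'^2+\|\sigma-\tilde\sigma\|_\infty^2\bigr).
$$

The constant depends on the activations only through their Lipschitz constants and their values at zero. For two linear networks (4.2), the same bound holds with the last term replaced by the squared $L^2(dt)$ distance between their coefficient pairs $(\bar A,\sqrt{\bar w})$.

*Proof.* This is the width-uniform Euler argument used in [2]. Take the scaled weights and biases to be increments of common Brownian motions $\mathsf W$ and $\mathsf b$. Interpolate each column by

$$
\phi_t=\phi^0+\int_0^td\mathsf W_v\,\sigma(\phi_{\lfloor v\rfloor})+\mathsf b_t.
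$$

The Itô isometry reads $\mathbb E|\int d\mathsf W_vf_v|^2=C_W\int\mathbb E|f_v|^2dv$, with no dependence on $n$. Gronwall's inequality gives $\mathbb E|\phi_t|^2\le Cn$, and hence $\mathbb E|\phi_t-\phi_{\lfloor t\rfloor}|^2\le Cn\varepsilon^2$. Therefore $d(t)=n^{-1}\mathbb E|\phi_t-\tilde\phi_t|^2$ satisfies

$$
d(t)\le C\int_0^t\bigl[d(v)+\varepsilon^2+\varepsilon'^2+\|\sigma-\tilde\sigma\|_\infty^2\bigr]dv.
$$

A second application of Gronwall's inequality proves the bound.

For (4.2), also take the scaled noises to be increments of a common Brownian motion. The same calculation applies, with the squared differences of the bounded coefficients in place of $\|\sigma-\tilde\sigma\|_\infty^2$. ∎
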